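# Short Proofs for Characterizing and Recognizing Generalized Polymatroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frank, Király, Pap and Pritchard proved that every totally dual laminar system describes a generalized polymatroid, which is integral if the right-hand sides are integers. They also showed that one can decide in polynomial time whether a rational linear system describes a generalized polymatroid and, if it does, whether that polyhedron is integral. We give short proofs of these results. The first comes down to one telescoping sum. Recognition follows from a criterion valid for every linear system: the solution set is a generalized polymatroid if and only if, for any two rows (possibly equal), their coordinatewise product is constant as a linear function on the solutions at which both rows are tight. We neither uncross dual solutions nor decompose the polyhedron.

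## 1 Introduction

Edmonds' theory of polymatroids [2] rests on the fact that a linear program with submodular right-hand sides has optimal dual solutions of a very simple shape. Frank [4] extended the theory to polyhedra with both upper and lower bounds; see also [6]. Frank, Király, Pap and Pritchard [5] later proved a converse, namely that the shape of the dual solutions forces the polyhedron to belong to Frank's class. From this they derived a recognition algorithm. The purpose of this paper is to simplify both proofs.

Write $\chi_S$ for the characteristic vector of $S\subseteq[n]$, and $x(S)$ for $\chi_Sx$. Given $p:2^{[n]}\to\mathbb R\cup\{-\infty\}$ and $b:2^{[n]}\to\mathbb R\cup\{+\infty\}$, put

$$Q(p,b):=\{x\in\mathbb R^n \mid p(S)\le x(S)\le b(S)\text{ for all }S\subseteq[n]\}.$$

**Definition 1.1 (Paramodular, g-polymatroid).** We call $(p,b)$ *paramodular* if $p(\varnothing)=b(\varnothing)=0$ and all $S,T\subseteq[n]$ satisfy

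$$\begin{aligned}
b(S\cup T)+b(S\cap T)&\le b(S)+b(T),\\
p(S\cup T)+p(S\cap T)&\ge p(S)+p(T),\\
b(S\setminus T)-p(T\setminus S)&\le b(S)-p(T).
\end{aligned}$$

The *generalized polymatroids*, or *g-polymatroids*, are the polyhedra $Q(p,b)$ with $(p,b)$ paramodular, together with the empty set.

The dual of $\max\{cx\mid x\in Q(p,b)\}$ is

$$\min\Big\{\sum_S \big(y^+_Sb(S)-y^-_Sp(S)\big)\ \Big|\ y^+,y^-\ge0,\ \sum_S(y^+_S-y^-_S)\chi_S=c\Big\},\tag{1}$$

where the variables belonging to infinite bounds are fixed at zero and omitted from the objective.

### 1.1 Results

A family of sets is *laminar* if any two members are nested or disjoint.

**Definition 1.2 (TDL, [5]).** We call $(p,b)$ *totally dual laminar (TDL)* if, whenever the primal maximum is finite, (1) has an optimal solution whose support $\{S\mid y^+_S+y^-_S>0\}$ is laminar.

Section 2 proves that a TDL pair defines a g-polymatroid, and an integral one if the pair is integral (Theorem 2.1, which is [5, Thm. 2.2]). The original proof passes to a second linear system, uncrosses its dual twice, and proves uniqueness for the resulting pair of chains. Integrality is then obtained from total unimodularity. Here a single formula, applied to the given laminar solution, replaces these steps.

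Section 3 proves that g-polymatroids given by rational linear systems can be recognized in polynomial time (Theorem 3.1, which is [5, Thm. 4.1]). The original proof first treats minimally described full-dimensional polyhedra, by an uncrossing argument over a pointed cone of dual moves. The general case then needs a decomposition theorem, together with algorithms that find the factors. We instead test products of pairs of input rows (Theorem 3.2), which needs no assumption on dimension, redundancy or scaling. It also shows that the hypotheses of full dimension and minimality in [5, Thm. 4.4] can be weakened to nonemptiness (Corollary 3.6). Section 3.3 recovers the integrality test for g-polymatroids. The remaining topics of [5] are not treated here.

**Preliminary definitions.** Faces are always nonempty, and a polyhedron counts as a face of itself. A polyhedron is *integral* if every face contains an integer point. A set function is *integral* if its finite values are integers. For a nonempty polyhedron $P$, put

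$$i(S):=\inf_{x\in P}x(S),\qquad a(S):=\sup_{x\in P}x(S).$$

We use no earlier theorem about submodular functions or g-polymatroids. We rely only on linear programming duality, the polynomial solvability of rational linear programs, and the following general facts, all found in [11].

* **(F1)** The affine hull of a face is defined by the constraints that are tight on the whole face, taken as equations. Minimal faces are affine subspaces, and every proper face is a facet of another face.
* **(F2)** A polyhedral cone with lineality space $L$ is generated by $L$ together with one arbitrary vector of $G\setminus L$ for each face $G$ of dimension $\dim L+1$.
* **(F3)** A rational polyhedron is integral if every integer objective with a finite maximum has an integer maximum [3].
* **(F4)** Whether a rational system of linear equations has an integer solution can be decided in polynomial time.

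### 1.2 Related Work

The closest work is [5], and we are not aware of other proofs of its two theorems above. Several of our ingredients are classical.

Splitting an objective into level sets underlies the greedy algorithm [2] and the Lovász extension [9]. The property that we call *ordinal* is a form of the normal fan description of generalized permutahedra [10]. The numbers $h_L$ in Section 2.2 are node potentials on the tree that represents a laminar family, as in Edmonds and Giles [3]. Rounding or thresholding potentials is a familiar device in network flows.

Proposition 3.3 is the usual calculation with tight sets, applied to the inequalities of [5, Thm. 4.4]. Proposition 3.4 is the interpolation argument known as the Schur–Wielandt principle [13, §22]. Proposition 3.5 passes through Tomizawa's description of tangent cones [12], [7, Thm. 17.1], and we prove the part that we need. Polyhedra whose faces are parallel to subspaces spanned by roots are also studied by Danilov and Koshevoy [1] and, for other root systems, by Iwamasa [8].

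Our contribution is the use of identity (3) to bypass uncrossing, and the observation that bilinearity reduces a condition on all faces to a condition on pairs of rows.

## 2 Total Dual Laminarity

**Theorem 2.1.** *For every TDL pair $(p,b)$, the polyhedron $Q(p,b)$ is a g-polymatroid. It is integral whenever $p$ and $b$ are integral.*

**Overview.** We show that an optimal point stays optimal when a monotone function fixing zero is applied to each coordinate of the objective. We first check that this property gives paramodularity.

### 2.1 Ordinal Polyhedra

**Definition 2.2 (Rescaling, ordinal).** A *rescaling* is a nondecreasing function $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$. It acts on vectors coordinatewise. A nonempty polyhedron $P$ is *ordinal* if, for every objective $c$ and rescaling $\varphi$, each maximizer of $c$ over $P$ also maximizes $\varphi(c)$.

The *level vectors* of $c$ are the vectors $\chi_{\{v\mid c_v\ge t\}}$ and $-\chi_{\{v\mid c_v\le -t\}}$ for $t>0$. Each has the form $\varphi(c)$ for a rescaling $\varphi$. There are at most $n$ distinct nonzero ones, and $c$ is a nonnegative combination of them, because

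$$c=\int_0^\infty\big(\chi_{\{v\mid c_v\ge t\}}-\chi_{\{v\mid c_v\le -t\}}\big)\,dt.\tag{2}$$

**Proposition 2.3.** *If $P$ is ordinal, then $(i,a)$ is paramodular and $P=Q(i,a)$. More precisely, any inequality $cx\le\beta$ valid for $P$ follows from the constraints of $Q(i,a)$ that bound the level vectors of $c$ from above.*

*Proof.* Let $x$ maximize $c$ over $P$. Then $x$ maximizes every level vector of $c$, so the constraints in question are tight at $x$. By (2), any $z$ satisfying them has $cz\le cx\le\beta$. This gives $Q(i,a)\subseteq P$, and the reverse inclusion is clear.

Clearly $i(\varnothing)=a(\varnothing)=0$. Suppose that $a(S)$ and $a(T)$ are finite, since otherwise the submodular inequality is trivial. Then $c=\chi_S+\chi_T$ has a maximizer $x$, which also maximizes the level vectors $\chi_{S\cup T}$ and $\chi_{S\cap T}$. Hence

$$a(S\cup T)+a(S\cap T)=x(S\cup T)+x(S\cap T)=x(S)+x(T)\le a(S)+a(T).$$

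The same argument with $c=-\chi_S-\chi_T$ shows that $i$ is supermodular. Finally, if $a(S)$ and $i(T)$ are finite, take $c=\chi_S-\chi_T$. A maximizer $x$ also maximizes the level vectors $\chi_{S\setminus T}$ and $-\chi_{T\setminus S}$, so

$$a(S\setminus T)-i(T\setminus S)=x(S)-x(T)\le a(S)-i(T).\qquad\square$$

### 2.2 TDL Systems Define Ordinal Polyhedra

*Proof of Theorem 2.1.* We may assume that $P=Q(p,b)$ is nonempty. Let $x$ maximize $c$ over $P$, and take an optimal dual solution with laminar support $\mathcal L$. With $y_L:=y^+_L-y^-_L$ we have $c=\sum_{L\in\mathcal L}y_L\chi_L$. By complementary slackness, $x(L)=b(L)$ if $y_L>0$, and $x(L)=p(L)$ if $y_L<0$.

Given a rescaling $\varphi$, define for $L\in\mathcal L$

$$h_L:=\sum_{M\in\mathcal L,\ M\supseteq L}y_M,\qquad y'_L:=\varphi(h_L)-\varphi(h_L-y_L).$$

The members of $\mathcal L$ containing an element $v$ form a chain. Summing $y'_L$ along this chain telescopes to $\varphi(c_v)-\varphi(0)=\varphi(c_v)$. Thus

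$$\varphi(c)=\sum_{L\in\mathcal L}y'_L\chi_L.\tag{3}$$

Since $\varphi$ is nondecreasing, each nonzero $y'_L$ has the sign of $y_L$. So $x$ maximizes every term of (3) over $P$, and therefore maximizes $\varphi(c)$. Hence $P$ is ordinal, and it is a g-polymatroid by Proposition 2.3.

If $p$, $b$ and $c$ are integral, take $\varphi(t)=\lfloor t\rfloor$. Then $\varphi(c)=c$, every $y'_L$ is an integer, and $x(L)$ is an integer whenever $y'_L\ne0$. By (3), the maximum $cx$ is an integer. So $P$ is integral by (F3). $\square$

## 3 Recognizing Generalized Polymatroids

Throughout this section the input is an arbitrary system

$$P=\{x\in\mathbb R^n\mid r_kx\le\beta_k\text{ for all }k\in[m]\}.\tag{4}$$

**Theorem 3.1.** *Given a rational system (4), one can decide in polynomial time whether $P$ is a g-polymatroid.*

Let $c\circ c'$ denote the coordinatewise product of two vectors. For a face $F$ of $P$, put

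$$V(F):=\{c\in\mathbb R^n\mid cx\text{ is constant on }F\}.$$

Its orthogonal complement $V(F)^\perp$ is the linear space parallel to $F$. The space $V(F)$ does not depend on the description of $P$. Yet by (F1), in *every* description it is spanned by the rows that are tight on $F$.

**Theorem 3.2.** *If the polyhedron $P$ in (4) is nonempty, the following are equivalent.*

* *(a) $P$ is a g-polymatroid.*
* *(b) For every face $F$, the space $V(F)$ is closed under $\circ$.*
* *(c) For all $1\le k\le l\le m$, the function $(r_k\circ r_l)x$ takes at most one value on*
$$F_{kl}:=\{x\in P\mid r_kx=\beta_k,\ r_lx=\beta_l\}.$$

For example, consider $x_1+x_2\le0$, $x_2+x_3\le0$ in $\mathbb R^3$. The product of the two rows is the function $x_2$. It is not constant on $F_{12}$, the line spanned by $(1,-1,1)$, so this system does not describe a g-polymatroid.

### 3.1 Faces and Products

The implication (a) ⇒ (b) needs less than paramodularity.

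**Proposition 3.3.** *Let $P=Q(p,b)$ be nonempty, and suppose that all $S,T\subseteq[n]$ satisfy*

* *(i) $a(S\cup T)+a(S\cap T)\le b(S)+b(T)$,*
* *(ii) $i(S\cup T)+i(S\cap T)\ge p(S)+p(T)$,*
* *(iii) $a(S\setminus T)-i(T\setminus S)\le b(S)-p(T)$.*

*Then $V(F)$ is closed under $\circ$ for every face $F$.*

*Proof.* The space $V(F)$ is spanned by the vectors $\chi_S$ for which the upper or lower bound on $S$ is tight on $F$. By bilinearity, it suffices to show that $\chi_S\circ\chi_T=\chi_{S\cap T}$ lies in $V(F)$ for any two such sets. Let $x\in F$.

If both upper bounds are tight, then $x(S\cup T)+x(S\cap T)=b(S)+b(T)$, so (i) forces $x(S\cap T)=a(S\cap T)$. If both lower bounds are tight, (ii) likewise forces $x(S\cap T)=i(S\cap T)$. If $x(S)=b(S)$ and $x(T)=p(T)$, then $x(S\setminus T)-x(T\setminus S)=b(S)-p(T)$. Now (iii) forces $x(S\setminus T)=a(S\setminus T)$, so $x(S\cap T)=b(S)-a(S\setminus T)$. In each case $x(S\cap T)$ is constant on $F$. $\square$

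For the converse, let $\chi_1,\dots,\chi_n$ be the unit vectors. Set $\chi_0:=\mathbf 0$, and $c_0:=0$ for every $c\in\mathbb R^n$. A *root* is a vector $\chi_u-\chi_v$ with distinct $u,v\in\{0,\dots,n\}$. Its scalar product with $c$ is $c_u-c_v$.

**Proposition 3.4.** *If a subspace $V\subseteq\mathbb R^n$ is closed under $\circ$, then $V^\perp$ is spanned by roots.*

*Proof.* For $u,v\in\{0,\dots,n\}$, write $u\sim v$ if $c_u=c_v$ for all $c\in V$. Since $V$ is not a finite union of proper subspaces, some $c\in V$ has $c_u\ne c_v$ whenever $u\not\sim v$.

Let $w$ be any vector with $w_u=w_v$ whenever $u\sim v$. By interpolation there is a polynomial $f$ with $f(c_v)=w_v$ for $v=0,\dots,n$. In particular $f(0)=0$. So $w$ is a linear combination of $c,\ c\circ c,\ c\circ c\circ c,\dots$, and lies in $V$. Thus $V$ is defined by the equations $w_u=w_v$ for $u\sim v$, and the corresponding roots span $V^\perp$. $\square$

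**Proposition 3.5.** *If $P$ is nonempty and $V(F)^\perp$ is spanned by roots for every face $F$, then $P$ is ordinal.*

*Proof.* Fix $x\in P$, and let $K=\operatorname{cone}(P-x)$ be the tangent cone at $x$. Each face of $K$ is $\operatorname{cone}(F-x)$ for a face $F\ni x$ of $P$. Its linear hull is $V(F)^\perp$, which is spanned by roots.

In particular, the lineality space $L$ of $K$ is spanned by roots. A face $G$ of dimension $\dim L+1$ is a half-space of its linear hull, bounded by $L$. That hull contains a root outside $L$, and this root or its negative lies in $G$. As the set of roots is closed under negation, (F2) shows that $K$ is generated by the roots it contains.

Consequently, $x$ maximizes $c$ if and only if $c_u\le c_v$ for every root $\chi_u-\chi_v\in K$. Every rescaling preserves these inequalities. $\square$

### 3.2 The Product Test

*Proof of Theorem 3.2.* (a) ⇒ (b). Write $P=Q(p,b)$ with $(p,b)$ paramodular. Since $p\le i$ and $a\le b$, Proposition 3.3 applies.

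(b) ⇒ (a). By Propositions 3.4 and 3.5, $P$ is ordinal. Apply Proposition 2.3.

(b) ⇒ (c). If $F_{kl}$ is nonempty, it is a face with $r_k,r_l\in V(F_{kl})$. Hence $r_k\circ r_l\in V(F_{kl})$.

(c) ⇒ (b). If rows $k\le l$ are tight on a face $F$, then $F\subseteq F_{kl}$, so $r_k\circ r_l\in V(F)$. The tight rows span $V(F)$, and $\circ$ is symmetric and bilinear. $\square$

*Proof of Theorem 3.1.* Accept if $P$ is empty. Otherwise, maximize and minimize $(r_k\circ r_l)x$ over $F_{kl}$ for each $k\le l$. Accept exactly when, for every pair, either $F_{kl}$ is empty or the two optima are finite and equal. This takes at most $1+m(m+1)$ linear programs of polynomial size, and it is correct by Theorem 3.2. $\square$

**Corollary 3.6.** *A nonempty polyhedron $Q(p,b)$ is a g-polymatroid if and only if conditions (i)–(iii) of Proposition 3.3 hold.*

*Proof.* Sufficiency follows from Proposition 3.3 and Theorem 3.2. Conversely, the proof of Theorem 3.2 shows that a nonempty g-polymatroid is ordinal. So $(i,a)$ is paramodular by Proposition 2.3, and (i)–(iii) follow from $p\le i$ and $a\le b$. $\square$

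### 3.3 Recognizing Integral Generalized Polymatroids

The following is a variant of the criterion in [5, Thm. 4.16]. The pair $(p,b)$ need not be paramodular, TDL or minimal.

**Proposition 3.7.** *Let $P=Q(p,b)$ be a nonempty g-polymatroid, where $p$ and $b$ are integral. Then $P$ is integral if and only if its affine hull contains an integer point.*

*Proof.* Necessity is clear. For sufficiency, we show that an integer point $z$ in the affine hull of a face $G$ yields one in the affine hull of any facet $F$ of $G$.

Some constraint is tight on $F$ but not on $G$. Hence

$$\operatorname{aff}F=\{x\in\operatorname{aff}G\mid x(S)=\beta\}$$

for an integer $\beta$ and a set $S$ with $\chi_S\notin V(G)$. By Theorem 3.2 and Proposition 3.4, some root $d\in V(G)^\perp$ has $d(S)\neq0$. After a change of sign, $d(S)=1$. Then $z+(\beta-z(S))d$ is an integer point of $\operatorname{aff}F$.

By (F1) and induction, the affine hull of every face contains an integer point. Every face contains a minimal face, which equals its own affine hull, so $P$ is integral. $\square$

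**Theorem 3.8.** *Given a rational system (4), one can decide in polynomial time whether $P$ is an integral g-polymatroid.*

*Proof.* Accept if $P$ is empty, and reject if it fails the test of Theorem 3.1. Otherwise $P$ is ordinal. Maximize over $P$ each nonzero level vector of each row $r_k$. By Proposition 2.3, these at most $mn$ maxima are finite, and the resulting inequalities describe $P$.

If one of the maxima is not an integer, its optimal face has no integer point, and we reject. Otherwise we have written $P$ as $Q(p,b)$ with $p$ and $b$ integral. Find by linear programming the constraints that are tight on all of $P$, and test by (F4) whether the corresponding equations have an integer solution. By Proposition 3.7, this decides whether $P$ is integral. $\square$

## 4 Open Questions

Our test calls a general linear programming algorithm for each pair of rows. Is there a purely combinatorial recognition algorithm when all rows have the form $\pm\chi_S$?

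Condition (b) of Theorem 3.2 concerns the polyhedron, whereas total dual laminarity concerns its description. Our arguments therefore do not settle the exact complexity of testing TDL, which is shown in [5] to be NP-hard and to lie in $\Pi_2^P$.
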